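# Sharp Limits of Blur Calibration from Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A blur kernel can be learned from degraded images and unrelated clean ones, and reconstruction-aware training brings the resulting restorations close to those of the true kernel. We determine how close any method can get. We consider periodic convolution with non-negative unit-sum kernels, Gaussian noise of fixed level, and $n$ degraded pixels. When kernels of radius $C\log^3n$ are allowed, every method has a worst-case squared kernel error and excess reconstruction risk of at least $c/\log^3n$. This holds for all bounded, stationary, finitely dependent image models with non-degenerate covariance, even if the model is known. For bounded i.i.d. pixels the rate is exact: measurement matching alone attains it for the kernel, and also for reconstruction if the pixel law is strongly log-concave.

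We also construct kernels of small energy $\rho$ that are at constant relative distance, but whose measurement laws are within $\rho^{\,c\log(1/\rho)}$ in KL divergence per pixel. The existing scalar analysis gives $\rho^2$. For bounded i.i.d. pixels, our exponent has the optimal order.

## 1 Introduction

Restoring an image $x$ from a measurement $y=a*x+\varepsilon$ requires the blur kernel $a$. With aligned pairs $(x,y)$, estimating $a$ is a linear regression. *Unpaired* methods have only a set of measurements and a separate set of clean images, and they look for a kernel that maps one distribution to the other (Meanti et al., 2025).

Ryckeboer et al. (2026) point out that a kernel error can be hard to see in the measurements and still matter after inversion. For one scalar component with signal-to-noise ratio $\rho\to0$, they prove that a relative gain error has an effect of order $\rho^2$ on the KL divergence and of order $\rho$ on the reconstruction risk. They then add a loss that compares restorations with clean images. In their experiments, it removes a large part of the gap to the true operator.

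This leaves two questions. How large can the discrepancy between measurement and reconstruction be for an actual convolution? And how much of the gap can be removed by any loss?

**Our approach.** A scalar model sees the gain at each frequency, but not the relative phases. Under stationarity, phases enter the cumulants of the measurements only through tuples of frequencies that sum to zero. We build point spread functions (PSFs) whose passbands contain no useful short tuple. We then show that their measurement laws are very close, uniformly in the image size and at any fixed noise level.

For the converse, we filter the measurements with the kernel itself. The characteristic function of the result has a zero whose position records the best correlation with a translate of the kernel. We locate this zero by analytic continuation. A sumset inequality limits the number of competing translates, and this makes the two bounds match.

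**Contributions.**

- We prove a lower bound $c/\log^3n$ for every unpaired method. It holds for kernel radius at least $C\log^3n$, and for all bounded, stationary, finitely dependent images with non-degenerate covariance.
- For the same images, we construct PSFs of energy $\rho$ that cannot be learned to a small constant relative error from $\rho^{-c\log(1/\rho)}$ pixels.
- For bounded i.i.d. pixels, we show that a measurement-only estimator matches both bounds on the kernel error. It matches the bounds on reconstruction when the pixel law is also strongly log-concave.

## 2 Related Work

**Learning operators from unpaired data.** Meanti et al. (2025) show that the measurement law determines the operator up to an orthogonal transformation of the whitened image. The sensitivity theorem of Ryckeboer et al. (2026) is local and scalar. Cao et al. (2026) obtain root-$n$ asymptotics for a fixed finite-dimensional correction whose moment Jacobian has full rank. These results are not uniform over kernels of growing support. Logarithmic rates are known for uncoupled isotonic regression (Rigollet & Weed, 2019), where they come from deconvolving an unknown scalar distribution.

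**Non-Gaussian blind deconvolution.** Higher-order spectra identify the phase of a filter with non-Gaussian i.i.d. input (Lii & Rosenblatt, 1982; Cheng, 1992). Estimators of an inverse filter have been analyzed in noise (Gautherat & Gayraud, 2007; Sun & Donoho, 2021). These works rely on invertibility conditions. Our stability bound needs none, and its constants do not depend on the kernel size.

**Moment matching and phase ambiguities.** The closest lower bounds are those for multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020). We take from them the idea of changing phases on a sparse spectrum while preserving invariant moments. They consider a signal of fixed length as the noise level grows. Here the noise is fixed, the image is a random field of arbitrary size, and the kernel must be a compactly supported PSF. One of our examples extends the invariance of closure phases in interferometry (Jennison, 1958) to high orders, by a random choice in the style of Gilbert–Varshamov codes.

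**Proof techniques.** We adapt Stein-type cumulant expansions (Barbour, 1986; Rinott & Rotar, 2003), and we bound KL by a transport distance as in Polyanskiy & Wu (2016). Analytic continuation is used for related extremal and estimation problems by Borwein et al. (1999) and De et al. (2017). Our estimator is a minimum-distance version of the empirical characteristic function method (Feuerverger & McDunnough, 1981).

## 3 Method

**Problem setting and formulation.** Images live on $\Gamma=(\mathbb Z/m\mathbb Z)^d$ and have $p=m^d$ pixels. Let $\mathcal K_K$ be the set of non-negative unit-sum kernels supported in $\{-K,\dots,K\}^d$. We always assume $K\ge1$ and $m\ge8K$. A measurement is
$$Y=a*X+\sigma N,\qquad N\sim\mathcal N(0,I),$$
with $N$ independent of $X$ and $\sigma>0$ known. Its law is $P_a$, and $\eta_a(y)=\mathbb E_a[X\mid Y=y]$ is the posterior mean.

A *procedure* knows the law of $X$ and observes $n/p\ge 1$ independent measurements, hence $n$ pixels. Unpaired clean images would give it no further information. It returns a kernel $\tilde a$ and a restorer $R:\mathbb R^\Gamma\to[-M,M]^\Gamma$, where $M$ bounds the clean pixels. It may be randomized and use unlimited computation.

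**Losses.** Let $\tau_t$ be translation by $t\in\mathbb Z^d$, extended to $t\in\mathbb R^d$ by multilinear interpolation. Norms without a subscript are Euclidean. Since translations cannot be identified, we evaluate after the best sub-pixel alignment:
$$\operatorname{err}(\tilde a,a)=\inf_{t\in\mathbb R^d}\|a-\tau_t\tilde a\|^2,\qquad
\mathcal E(R,a)=\inf_{t\in\mathbb R^d}\frac1p\,\mathbb E_a\|\eta_a(Y)-\tau_tR(Y)\|^2 .$$
By orthogonality, $\mathcal E$ is the excess mean squared error per pixel on a new image, relative to the best restorer that knows $a$. We also write
$$\operatorname{dist}(a,b)=\min_{t\in\mathbb Z^d}\|a-\tau_tb\|,\qquad F(a,b)=\frac1p\operatorname{KL}(P_a\Vert P_b),$$
so that $\operatorname{err}\le\operatorname{dist}^2$. The integrated loss of Ryckeboer et al. (2026) is
$$F^{\rm IKL}(a,b)=\frac1p\int_0^1\frac{1-t}{t^2}\operatorname{KL}\big(P_a^{(t)}\Vert P_b^{(t)}\big)\,dt,$$
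where $P_a^{(t)}$ is the law of $tY+(1-t)Z$ and $Z$ is an independent standard Gaussian.

**Image models.** Pixels are centered, have unit variance, and satisfy $|X_x|\le M$. We use three increasingly strong assumptions.

- **(A1)** $X$ is stationary, sets of pixels at $\ell_\infty$-distance more than $\ell_0$ are independent, and $\operatorname{Cov}(X)\succeq\lambda_0I$ with $\lambda_0>0$.
- **(A2)** The pixels are i.i.d.
- **(A3)** The pixels are i.i.d. with a density $e^{-V}$ on an interval, where $V(x)-\lambda_1x^2/2$ is convex for some $\lambda_1>0$. A truncated Gaussian is an example.

Positive constants $c,C$ may change at each occurrence. They depend only on $d$, $\sigma$, and either $(M,\ell_0,\lambda_0)$ under (A1) or the pixel law under (A2). They never depend on $m$, $K$ or $n$.

**A measurement-only estimator.** Define
$$\Psi_a(u)=\mathbb E_a\,e^{i\langle u,Y\rangle},\qquad
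\Psi^{\rm emp}(u)=\frac1n\sum_{j=1}^{n/p}\sum_{x\in\Gamma}e^{i\langle\tau_xu,Y^{(j)}\rangle}.$$
Our upper bounds use a measurable choice of
$$\tilde a\in\operatorname*{arg\,min}_{b\in\mathcal K_K}\ \sup_{\|u\|_1\le n^{1/16}}\big|\Psi^{\rm emp}(u)-\Psi_b(u)\big|, \tag{1}$$
together with the restorer $\eta_{\tilde a}$.

## 4 Theory

**The gap to the true operator.** Our first result gives the minimax rate.

**Theorem 1 (Minimax rate).**

*(a) Assume (A1), $n\ge C$ and $K\ge C\log^3n$. Every procedure satisfies*
$$\sup_{a\in\mathcal K_K}\mathbb E\operatorname{err}(\tilde a,a)\ge\frac c{\log^3n},\qquad
\sup_{a\in\mathcal K_K}\mathbb E\,\mathcal E(R,a)\ge\frac c{\log^3n}.$$

*(b) Assume (A2). For every $K$ and $a\in\mathcal K_K$, the estimator (1) satisfies $\mathbb E\operatorname{dist}(a,\tilde a)^2\le C/\log^3n$. Under (A3), also $\mathbb E\,\mathcal E(\eta_{\tilde a},a)\le C/\log^3n$.*

**Sensitivity for weak kernels.** For i.i.d. pixels and $\sigma=1$, the energy $\|a\|^2$ is the signal-to-noise ratio of a measured pixel. It plays the role of $\rho$ in the scalar model.

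**Theorem 2 (Extremal sensitivity).** *Let $0<\rho\le1$ and $L=\log(e/\rho)$.*

*(a) Assume (A1), $\rho\le c$ and $K\ge CL^4/\rho$. There are $a,b\in\mathcal K_K$ with energies in $[\rho/2,\rho]$ such that*
$$\operatorname{dist}(a,b)^2\ge\rho/4,\qquad F(a,b)+F^{\rm IKL}(a,b)\le e^{-cL^2}.$$
*If $n\le e^{cL^2}$, every procedure has expected kernel error at least $c\rho$ on one of the two kernels. The same holds for the excess risk.*

*(b) Assume (A2). If $a,b\in\mathcal K_K$ satisfy $\max(\|a\|^2,\|b\|^2)=\rho$ and $\operatorname{dist}(a,b)=\delta\sqrt\rho>0$, then*
$$F(a,b)\ge e^{-CL^2/\delta}.$$
*If $a\in\mathcal K_K$, $\|a\|^2\le\rho$, $0<\delta\le1$ and $n\ge e^{CL^2/\delta}$, then the estimator (1) satisfies $\mathbb E\operatorname{dist}(a,\tilde a)^2\le\delta^2\rho$. Under (A3), its expected excess risk is then at most $C\delta^2\rho$.*

Parts (a) are proved in Appendix A and parts (b) in Appendix B.

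**Interpretation.** In the scalar model, a fixed relative error produces an excess risk of order $\sqrt F$. For convolutions, no bound $\mathcal E(\eta_b,a)\le CF(a,b)^c$ holds uniformly over kernels. To see this, apply Theorem 2(a) to the procedure that always returns $\eta_b$. The loss $c\rho$ is a constant fraction of what can be gained, since under (A2) the true operator improves on the zero estimate by at most $C\rho$ per pixel.

The lower bounds cover every clean-side loss, solver and weighting rule. Under (A3), reconstruction-aware matching can therefore improve the worst-case risk of (1) by at most a constant factor in the setting of Theorem 1(a).

The slow rate is due to the absence of pairs. Under (A2), aligned pairs give a kernel error of $CK^d/n$, which is $C(\log n)^{3d}/n$ when $K$ is of order $\log^3n$. Some growth of $K$ is also necessary, because the error of (1) is at most $Cn^{-c}$ once $\log n\ge CK^d$. Appendix B.5 verifies these remarks.

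## 5 Hard Examples

**Setup.** Both examples use the classical window (Ingham, 1934)
$$W(x)\propto\prod_{j\ge1}\Big(\frac{\sin(x/(4j^2))}{x/(4j^2)}\Big)^2,\qquad\int W=1,\qquad W_\beta(x)=\beta W(\beta x),$$
with a small bandwidth $\beta$. Each example is a path $(v_s)_{s\in[0,1]}$ of non-negative unit-sum sequences on $\mathbb Z$.

To obtain two kernels, we truncate $v_0$ and $v_1$ to $|x|\le K/2$, renormalize, and place entry $x$ at pixel $(2x,0,\dots,0)$. We call these the *endpoint kernels*. Using even pixels only prevents sub-pixel alignment from removing their difference.

### 5.1 A sliding envelope

For Theorem 1, we take
$$v_s(x)=W_\beta(x-s/2). \tag{2}$$
The endpoint kernels are combs with the same teeth, whose envelopes are one pixel apart. Their squared distance is of order $\beta^3$. Before truncation, the cumulants of their measurements agree up to order $c/\beta$. We will show that $F\le Ce^{-c/\beta}$, which leads to the rate $1/\log^3n$.

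### 5.2 An aperture mask with piston errors

For Theorem 2, we take
$$v_s(x)=W_\beta(x)\,\frac1r\Big|\sum_{j=1}^re^{i(\omega_jx+s\phi_j)}\Big|^2. \tag{3}$$
This is the PSF of a pupil with $r$ small holes at positions $\omega_j$ and phase delays $s\phi_j$. We choose $r$ of order $\log(1/\beta)$, with random positions and delays. The delays are then invisible to all cumulants of order at most $c\log(1/\beta)$, and there are too many of them for a translation to compensate.

## 6 Concluding Remarks

For bounded i.i.d. pixels, we have found the minimax rate of unpaired blur calibration over kernels of radius at least $C\log^3n$, and the quasi-polynomial cost of learning a weak kernel. The lower bounds extend to finitely dependent images with non-degenerate covariance. In both examples, the two kernels have the same modulation transfer function up to truncation, so a check of that function cannot detect the error.

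The results are worst-case and the constants are not optimized. They do not conflict with the gains that reconstruction-aware training shows on particular lenses. The estimator (1) is not designed to be efficient. We do not prove upper bounds for dependent pixels, or for reconstruction without (A3).

## A Technical details for the lower bounds

This appendix assumes (A1). We write $A,B$ for the convolution matrices of $a,b$. For kernels in $\mathcal K_K$, they have operator norm one.

### A.1 From KL to a transport distance

For real kernels $a,b$ on $\Gamma$, let
$$\mathcal W(a,b)=\frac1p\sup\Big\{\mathbb E_af(Y)-\mathbb E_bf(Y):\ f\text{ smooth},\ \max_x\|\partial_xf\|_\infty\le1\Big\}.$$
This is a pseudometric. Using the same $X$ and $N$ in both measurements gives $\mathcal W(a,b)\le M\|a-b\|_1$.

**Lemma 1.** *For $a,b\in\mathcal K_K$, we have $F(a,b)+F^{\rm IKL}(a,b)\le C\,\mathcal W(a,b)$.*

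*Proof.* Let $f=\log(dP_a/dP_b)$. Differentiating the Gaussian densities gives $\nabla f=\sigma^{-2}(A\eta_a-B\eta_b)$, whose entries are bounded by $2M/\sigma^2$. Since $\mathbb E_bf\le0$,
$$pF(a,b)\le\mathbb E_af-\mathbb E_bf\le2M\sigma^{-2}p\,\mathcal W(a,b).$$
After division by $t$, the law $P_a^{(t)}$ is a measurement law with noise variance $\sigma_t^2=\sigma^2+(1-t)^2/t^2$. Adding noise does not increase $\mathcal W$, because smoothing preserves the class of test functions. Hence
$$F^{\rm IKL}(a,b)\le2M\,\mathcal W(a,b)\int_0^1\frac{1-t}{\sigma^2t^2+(1-t)^2}\,dt.\qquad\square$$

### A.2 A cumulant expansion

We need a remainder that is only exponential in the order and does not depend on $p$. Joint cumulants are denoted by $\kappa$.

**Lemma 2.** *Let $k\ge1$, and let $g:\mathbb R^\Gamma\to\mathbb R$ be smooth with all partial derivatives of order $k$ bounded by $B_k$. For every pixel $x$,*
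$$\Big|\mathbb E[X_xg(X)]-\sum_{j=1}^{k-1}\frac1{j!}\sum_{y_1,\dots,y_j}\kappa(X_x,X_{y_1},\dots,X_{y_j})\,\mathbb E\,\partial_{y_1}\cdots\partial_{y_j}g(X)\Big|\le C^kB_k .$$

*Proof.* For $Z\subset\Gamma$, let $X^{[Z]}$ be $X$ with the coordinates in $Z$ set to zero. For multi-indices $\alpha,\mu$ with $|\alpha|<k$, put
$$I(\alpha,\mu,Z)=\mathbb E\big[X^\mu\,(\partial^\alpha g)(X^{[Z]})\big].$$
Let $\mathcal V(\mu)$ be the set of pixels within distance $\ell_0$ of the support of $\mu$. Starting from $I(0,e_x,\emptyset)$, we rewrite terms by the three rules below. The pixel $y$ is always the first admissible one in a fixed order.

1. If $\mu\ne0$ and there is $y\in\mathcal V(\mu)\setminus Z$, Taylor's formula in coordinate $y$ gives
$$I(\alpha,\mu,Z)=\sum_{i=0}^{k-|\alpha|-1}\frac1{i!}I(\alpha+ie_y,\mu+ie_y,Z\cup\{y\})+\text{remainder}.$$
2. If $\mu\ne0$ and $\mathcal V(\mu)\subset Z$, independence gives $I(\alpha,\mu,Z)=\mathbb E[X^\mu]\,I(\alpha,0,Z)$.
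3. If $\mu=0$ and there is $y\in Z$, Taylor's formula gives
$$I(\alpha,0,Z)=I(\alpha,0,Z\setminus\{y\})-\sum_{i=1}^{k-|\alpha|-1}\frac1{i!}I(\alpha+ie_y,ie_y,Z)+\text{remainder}.$$

This produces a tree whose leaves have $\mu=0$ and $Z=\emptyset$. Label each edge by the increase $i$ of $|\alpha|$. Let $D=(2\ell_0+1)^d$ and consider the non-negative potential
$$2|\mathcal V(\mu)\setminus Z|+|Z|+\mathbf 1_{\mu\ne0}.$$
It starts at most at $2D+1$. It drops by at least one along edges labeled $0$, and it rises by at most $2D$ along other edges. The labels on a branch sum to at most $k-1$, so a branch has at most $2Dk+1$ edges labeled $0$.

Encode the label $i$ by $i$ ones followed by a zero. Each node is then identified by a binary word of length at most $(2D+2)k$, so the tree has at most $C^k$ nodes.

By induction, the coefficient of a node is at most $M^{|\alpha|+1-|\mu|}$ in absolute value. Its remainder is at most $M^{|\mu|+k-|\alpha|}B_k$. Therefore
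$$\Big|\mathbb E[X_xg(X)]-\sum_{|\alpha|<k}c_\alpha\,\mathbb E\,\partial^\alpha g(X)\Big|\le C^kB_k,$$
with coefficients $c_\alpha$ that do not depend on $g$.

For polynomials of degree less than $k$, the left side vanishes. This determines the $c_\alpha$, by testing on monomials of increasing degree. The cumulant coefficients have the same property, as one sees by comparing Taylor coefficients in
$$\mathbb E[X_xe^{\langle u,X\rangle}]=\big(\partial_{u_x}\log\mathbb Ee^{\langle u,X\rangle}\big)\,\mathbb Ee^{\langle u,X\rangle}.$$
The two sets of coefficients thus coincide. $\square$

### A.3 Paths that preserve cumulants

Write $\hat v(\xi)=\sum_xv(x)e^{-i\xi\cdot x}$. A path $(v_s)$ on $\mathbb Z$ or $\Gamma$ is *$k$-invariant* if $\hat v_s(\xi_1)\cdots\hat v_s(\xi_j)$ does not depend on $s$ whenever $j\le k$ and $\xi_1+\dots+\xi_j\equiv0$ modulo $2\pi$.

**Lemma 3.** *Let $(a_s)$ be a $k$-invariant $C^1$ path of real kernels on $\Gamma$, with $\|a_s\|^2\le\rho$ and $\|\dot a_s\|_1\le\ell$. Then $\mathcal W(a_0,a_1)\le\ell\,(Ck\rho)^{k/2}$.*

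*Proof.* Let $f$ be a test function and $\bar f(y)=\mathbb Ef(y+\sigma N)$. Since $A_sX=\sum_xX_x\tau_xa_s$,
$$\frac d{ds}\mathbb E\bar f(A_sX)=\sum_x\mathbb E[X_xg_x(X)],\qquad g_x(X)=\langle\tau_x\dot a_s,\nabla\bar f(A_sX)\rangle .$$
The function $\langle\tau_x\dot a_s,\nabla f\rangle$ is bounded by $\ell$. Split the Gaussian smoothing into $k$ smoothings of variance $\sigma^2/k$. Differentiating one of them in a direction $v$ multiplies the supremum norm by at most $\sqrt k\|v\|/\sigma$. Lemma 2 thus applies to $g_x$ with $B_k=\ell(k\rho/\sigma^2)^{k/2}$.

By symmetry of the cumulants, the $j$th term of the expansion, summed over $x$, equals
$$\frac1{(j+1)!}\Big\langle\frac d{ds}\kappa_{j+1}(A_sX),\ \mathbb E\nabla^{j+1}\bar f(A_sX)\Big\rangle,$$
where $\kappa_{j+1}$ is the cumulant tensor of order $j+1\le k$. By stationarity, the Fourier transform of $\kappa_{j+1}(X)$ is supported on tuples of frequencies with zero sum. Convolution multiplies it by $\prod_i\hat a_s(\xi_i)$. Hence $\kappa_{j+1}(A_sX)$ is constant in $s$.

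Only the $p$ remainders are left, and we integrate them over $s$. $\square$

**Lemma 4.** *Let $(v_s)$ be a $k$-invariant $C^1$ path of non-negative unit-sum sequences in $\ell^1(\mathbb Z)$. Assume that $\|v_s\|^2\le\rho\le1$, that $\|\dot v_s\|_1\le\ell$, and that each $v_s$ has mass at most $\epsilon\le\sqrt\rho/2$ outside $[-K/2,K/2]$. Then its endpoint kernels satisfy*
$$F(a,b)+F^{\rm IKL}(a,b)\le C\ell\,(Ck\rho)^{k/2}+C\epsilon .$$

*Proof.* Let $a_s$ be the push-forward of the untruncated $v_s$ under $x\mapsto(2x\bmod m,0,\dots,0)$. Its Fourier transform at $\xi$ is $\hat v_s$ evaluated at twice the first coordinate of $\xi$. So $(a_s)$ is $k$-invariant. The map is injective on $[-K/2,K/2]$, which gives $\|a_s\|\le\sqrt\rho+\epsilon\le2\sqrt\rho$.

Truncating and renormalizing moves a sequence by at most $2\epsilon$ in $\ell^1$. We conclude with Lemma 3, the triangle inequality for $\mathcal W$, and Lemma 1. $\square$

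The same $\ell^1$ bound shows that truncation changes norms and inner products by $O(\epsilon)$.

### A.4 From separated kernels to risk bounds

**Lemma 5.** *Let $a,b\in\mathcal K_K$ be supported on $(2\mathbb Z)^d$. Assume that $\langle a,\tau_tb\rangle\le(1-\gamma)\|a\|\|b\|$ for all $t\in\mathbb Z^d$, with $\gamma>0$, and set $\Delta^2=\gamma(\|a\|^2+\|b\|^2)$. Then $\operatorname{dist}(a,b)\ge\Delta$. If moreover $nF(a,b)\le c\Delta^2$, every procedure has expected kernel error at least $c\Delta^2$ on one of $a,b$. The same holds for the excess risk.*

*Proof.* **Alignment.** For $\alpha,\alpha'\ge0$ and integer $t$, expanding the square gives
$$\|\alpha a-\alpha'\tau_tb\|^2\ge\gamma\big(\alpha^2\|a\|^2+\alpha'^2\|b\|^2\big).$$
This proves the first claim.

Now let $s,t\in\mathbb R^d$. Since $m\ge8K$, we may compute $\|\tau_sa-\tau_tb\|$ in $\mathbb Z^d$, after changing $t$ by an element of $m\mathbb Z^d$. Each sub-pixel shift is a convex combination of integer shifts, one in each of the $2^d$ parity classes. Different classes give disjoint supports, and the squared weights sum to at least $2^{-d}$. Summing the last display over the classes yields
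$$\|\tau_sa-\tau_tb\|^2\ge2^{-d}\Delta^2. \tag{4}$$

**Kernel error.** The shifts are commuting contractions. For every $\tilde a$, we therefore have
$$\|a-\tau_s\tilde a\|+\|b-\tau_t\tilde a\|\ge\|\tau_ta-\tau_sb\|\ge c\Delta .$$

**Excess risk.** Fix a restorer $R$. Let $\Sigma=\operatorname{Cov}(X)$ and $J_a=\mathbb E_a[R(Y)Y^\top]$. We have $\mathbb E_a[\eta_a(Y)Y^\top]=\Sigma A^\top$ and $\|\operatorname{Cov}(Y)\|_{\rm op}\le C$. Cauchy–Schwarz, applied row by row, gives
$$\|\Sigma A^\top-\tau_sJ_a\|_F^2\le C\,\mathbb E_a\|\eta_a(Y)-\tau_sR(Y)\|^2,$$
and similarly for $b$.

Let $f_a,f_b$ be the densities of $P_a,P_b$. For a unit vector $u$ and a pixel $x$,
$$\Big|\int R_x(y)\langle u,y\rangle(f_a-f_b)\,dy\Big|\le C\Big(\int\big(\sqrt{f_a}-\sqrt{f_b}\big)^2\Big)^{1/2}\le C\sqrt{pF(a,b)} .$$
Here we used $|R_x|\le M$, Cauchy–Schwarz, and the bound of the squared Hellinger distance by KL. Since $p\le n$, it follows that $\|J_a-J_b\|_F\le C\sqrt p\sqrt{nF(a,b)}$.

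Circulant matrices commute and $\tau_t^\top=\tau_{-t}$. By (4),
$$\|\tau_t\Sigma A^\top-\tau_s\Sigma B^\top\|_F\ge\lambda_0\sqrt p\,\|\tau_{-t}a-\tau_{-s}b\|\ge c\sqrt p\,\Delta .$$
Inserting $\tau_s\tau_tJ_a$ and $\tau_s\tau_tJ_b$ on the left, we obtain
$$\sqrt{\mathcal E(R,a)}+\sqrt{\mathcal E(R,b)}\ge c\Delta-C\sqrt{nF(a,b)}\ge c\Delta/2 .$$

**Testing.** For either loss, the values under $a$ and $b$ sum to at least $c\Delta^2$, whatever the output. By Pinsker's inequality, the two laws of the training data are within $\sqrt{nF(a,b)/2}\le1/2$ in total variation. Integrating against their common part proves the result. $\square$

### A.5 Proof of Theorem 1(a)

**The window.** The unsquared product defining $W$ is the Fourier transform of a probability measure on $[-\pi^2/24,\pi^2/24]$. Its derivative is thus bounded. Its factors with $j\le\sqrt{|x|/8}$ have modulus at most $1/2$. Hence $\hat W$ is supported in $(-1,1)$, and $W(x)+|W'(x)|\le Ce^{-c\sqrt{|x|}}$.

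By Poisson summation, the sequence $W_\beta(\cdot-u)$ has Fourier transform $\hat W(\xi/\beta)e^{-i\xi u}$ on $[-\pi,\pi]$, for real $u$ and $\beta\le1$. In particular, it has unit sum. Parseval's identity gives
$$\sum_{x\in\mathbb Z}W_\beta(x)W_\beta(x-u)=c_W\beta\,\chi(\beta u),\qquad c_W=\int W^2, \tag{5}$$
where $\chi$ is the characteristic function of the even density proportional to $|\hat W|^2$. Thus $1-\chi(u)\ge c\min(u^2,1)$, and $\chi(u)\to0$ as $|u|\to\infty$.

**The path.** Consider (2) and let $k=\lfloor c_1/\beta\rfloor$, with $c_1$ small. If at most $k$ frequencies in $[-\beta,\beta]$ sum to zero modulo $2\pi$, they sum to zero in $\mathbb R$. Their phase factors then cancel, so the path is $k$-invariant.

We have $\|v_s\|^2=c_W\beta$ and $\|\dot v_s\|_1\le C$. For $K\ge2\beta^{-3}$, the truncated mass is at most $Ce^{-c/\beta}$. If $c_1$ and $\beta$ are small enough, Lemma 4 gives $F(a,b)\le Ce^{-c/\beta}$.

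By (5), the normalized correlation of $v_0$ and $\tau_tv_1$ is $\chi(\beta(t+1/2))\le1-c\beta^2$ for every integer $t$. Truncation changes it by an amount exponentially small in $1/\beta$. Shifts in $\mathbb Z^d$ that are not of the form $(2t,0,\dots,0)$ give correlation zero. The separation assumption of Lemma 5 therefore holds with $\Delta^2\ge c\beta^3$.

Finally, take $\beta=c_2/\log n$ with $c_2$ small. Then $F(a,b)\le n^{-2}$ for large $n$, and Lemma 5 concludes the proof. $\square$

### A.6 Proof of Theorem 2(a)

Set $\beta=\rho/(3c_W)$, $r=\lceil48\log(1/\beta)\rceil$ and $k=\lfloor c_1\log(1/\beta)\rfloor$. We take $\rho$ small, so that $k\ge2$.

**Choosing the positions.** The number of $\nu\in\mathbb Z^r$ with $\|\nu\|_1\le2k$ is at most
$$\binom{2r+2k}{2k}\le\Big(\frac{e(r+k)}k\Big)^{2k}\le\beta^{-1/2},$$
provided that $c_1$ is a small absolute constant. For uniform $\omega\in[0,2\pi)^r$ and $\nu\ne0$, the number $\nu\cdot\omega$ is uniform modulo $2\pi$. Since $k\beta^{1/2}<1$, a union bound gives $\omega$ such that
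$$|\nu\cdot\omega-2\pi l|>k\beta\qquad\text{for all }l\in\mathbb Z\text{ and }0<\|\nu\|_1\le2k. \tag{6}$$

**Invariance.** Expanding (3) gives
$$\hat v_s(\xi)=\sum_\nu c_\nu\,e^{is\nu\cdot\phi}\,\hat W_\beta(\xi-\nu\cdot\omega),$$
where $\hat W_\beta$ is the periodic Fourier transform of the sampled window. The sum runs over $\nu=0$, with $c_0=1$, and over $\nu=e_j-e_l$ for $j\ne l$, with $c_\nu=1/r$.

Expand a product of at most $k$ such factors, at frequencies with zero sum. In a non-zero term, $(\sum_i\nu_i)\cdot\omega$ is within $k\beta$ of $2\pi\mathbb Z$. Then (6) forces $\sum_i\nu_i=0$, so the term does not depend on $s$. The path is thus $k$-invariant for every $\phi$. The same argument gives $\hat v_s(0)=1$.

**Choosing the delays.** The spectrum of $W_\beta\cdot\tau_tW_\beta$ lies in $[-2\beta,2\beta]$. By (6), terms with different $\nu$ are therefore orthogonal, and (5) gives
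$$\langle v_s,\tau_tv_0\rangle=c_W\beta\,\chi(\beta t)\Big(1-\frac1r+\Big|\frac1r\sum_je^{i(s\phi_j+t\omega_j)}\Big|^2\Big).$$
Similarly, $\|v_s\|^2=(2-1/r)\rho/3$.

Take $s=1$ and $\phi$ uniform in $[0,2\pi)^r$. Apply Hoeffding's inequality to the real and imaginary parts of the average above. For each $t$, its modulus exceeds $1/2$ with probability at most $4e^{-r/16}\le4\beta^3$. We can thus fix $\phi$ for which the modulus is at most $1/2$ for all $|t|\le\beta^{-2}$.

For these $t$, the normalized correlation is at most $(5/4)/(2-1/r)\le2/3$. For $|t|>\beta^{-2}$, it is at most $|\chi(\beta t)|\le2/3$.

**Conclusion.** We have $\|\dot v_s\|_1\le2\pi r$ and $v_s\le rW_\beta$. For $K\ge2L^4/\beta$, the truncated mass is at most $Cre^{-cL^2}$. Lemma 4 gives
$$F(a,b)+F^{\rm IKL}(a,b)\le Cr(Ck\rho)^{k/2}+Cre^{-cL^2}\le e^{-c_2L^2}.$$
After truncation, the energies lie in $[\rho/2,\rho]$ and all normalized correlations are at most $3/4$. Lemma 5 applies with $\gamma=1/4$ and $\Delta^2\ge\rho/4$ whenever $n\le e^{c_2L^2/2}$. $\square$

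## B Technical details for the upper bounds

This appendix assumes (A2). Define
$$D_S(a,b)=\sup_{\|u\|_1\le S}|\Psi_a(u)-\Psi_b(u)|.$$
In B.1 and B.2, we fix $a,b\in\mathcal K_K$, labeled so that $\rho=\|a\|^2\ge\|b\|^2$. We set $\delta=\operatorname{dist}(a,b)/\sqrt\rho\le\sqrt2$ and
$$r_t=\langle a,\tau_ta\rangle/\rho,\qquad q_t=\langle a,\tau_tb\rangle/\rho .$$
Since $m\ge8K$, these correlations do not wrap around, and we index them by $t\in\mathbb Z^d$. They satisfy
$$0\le r_t\le r_0=1,\qquad0\le q_t\le1-\delta^2/2,\qquad\sum_tr_t=\sum_tq_t=1/\rho .$$

### B.1 Counting nearly optimal translations

**Lemma 6.** *Let $(s_t)$ be either $(r_t)$ or $(q_t)$. For $h>0$,*
$$Q(h):=\sum_{t:\,s_t\ge1-h}s_t\le1+12\sqrt h/\rho. \tag{7}$$
*For $|\zeta|\le1$ with $\operatorname{Re}\zeta>0$,*
$$\sum_t\frac{s_t}{|1-(1-\zeta^2)s_t|}\le C\Big(\frac1{(\operatorname{Re}\zeta)^2}+\frac1{\rho\operatorname{Re}\zeta}\Big). \tag{8}$$

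*Proof.* For $h\ge1/8$, (7) follows from the total mass $1/\rho$.

For $h\le1/2$, let
$$\mathcal B_h=\{t:r_t\ge1-h\}=\{t:\|a-\tau_ta\|^2\le2\rho h\},\qquad j=\lfloor(2h)^{-1/2}\rfloor\ge(8h)^{-1/2}.$$
By the triangle inequality, the $j$-fold sumset of $\mathcal B_h$ lies in $\mathcal B_{1/2}$, which has at most $2/\rho$ elements. Finite non-empty subsets of $\mathbb Z^d$ satisfy $|E+E'|\ge|E|+|E'|-1$. Hence $j(|\mathcal B_h|-1)\le2/\rho$, and $|\mathcal B_h|\le1+6\sqrt h/\rho$. This proves (7) for $(r_t)$.

If $q_t\ge1-h$, then $\|\tau_{-t}a-b\|^2\le2\rho h$. Two such indices differ by an element of $\mathcal B_{4h}$. For $h\le1/8$, there are thus at most $1+12\sqrt h/\rho$ of them. This proves (7) for $(q_t)$.

For $s\in[0,1]$, multiply $1-s+\zeta^2s$ by $\bar\zeta/|\zeta|$ and take the real part. This gives
$$|1-s+\zeta^2s|\ge\frac{\operatorname{Re}\zeta}{|\zeta|}\big(1-s+|\zeta|^2s\big)\ge\frac{\operatorname{Re}\zeta}{2|\zeta|}\big(1-s+|\zeta|^2\big).$$
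By (7),
$$\sum_t\frac{s_t}{1-s_t+|\zeta|^2}=\int_0^\infty\frac{Q(h)\,dh}{(h+|\zeta|^2)^2}\le\frac1{|\zeta|^2}+\frac{6\pi}{\rho|\zeta|}.$$
Together, these two bounds prove (8). $\square$

### B.2 Stability of the kernel

We use two classical facts (see Ransford, 1995). Let $h$ be holomorphic with $|h|\le B_0$ on a bounded convex domain $O$, and let $T\ge0$.

- *Two-constants theorem.* Let $E\subset O$ be a non-degenerate closed segment or disc, and let $E'\subset O$ be compact. If $|h|\le B_0e^{-T}$ on $E$, then $|h|\le B_0e^{-cT}$ on $E'$. The constant $c>0$ depends only on $(O,E,E')$ and is invariant under scaling.
- *Three-circles theorem.* If $E\subset E'\subset O$ are concentric discs of radii $R_1<R_2<R_3$, one may take $c=\log(R_3/R_2)/\log(R_3/R_1)$.

**Proposition 1 (Uniform stability).** *Assume that $D_{1/\rho}(a,b)\le e^{-T}$ with $T\ge2$. Then:*

*(i) if $\rho T\ge C$, we have $\delta\le Ce^{-cT}$;*

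*(ii) $\delta\le CT^{-1}\log^2\big(e+1/(\rho T)\big)$;*

*(iii) $\operatorname{dist}(a,b)^2\le C/T^3$.*

*Proof.* We may assume $\delta>0$. Let $\psi$ be the characteristic function of one pixel, and set
$$f(z)=\prod_t\psi(zr_t),\qquad g(z)=\prod_t\psi(zq_t).$$
We have $\Psi_a(za/\rho)=e^{-\sigma^2z^2/(2\rho)}f(z)$ and $\Psi_b(za/\rho)=e^{-\sigma^2z^2/(2\rho)}g(z)$. Hence
$$|f(z)-g(z)|\le e^{-T+\sigma^2z^2/(2\rho)}\qquad\text{for }z\in[-1,1]. \tag{9}$$

The function $\psi$ is entire and satisfies $|\psi(z)|\le e^{M|z|}$. It has a zero, since otherwise Hadamard's factorization would make the pixel law a point mass. Let $z_1$ be a zero of least modulus and $\nu$ its multiplicity. For some $\theta\in(0,1/4]$, we can write
$$\psi(z_1w)=(1-w)^\nu e^{U(w)},\qquad U(0)=0,$$
with $U$ holomorphic near the closed $\theta$-neighborhood $\Omega$ of $[0,1]$. These objects depend only on the pixel law.

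Put $x=\delta\sqrt\theta/6$ and $\gamma=x^2$. Then $x\le\sqrt\theta/4$ and $q_t\le1-\gamma$ for all $t$.

**Proof of (i).** Since $r_0=1$, we have $f(z_1)=0$. For $q\in[0,1)$, we have $-\log(1-q)\le q-q\log(1-q)$. By (7),
$$-\sum_t\log(1-q_t)\le\frac1\rho+\int_\gamma^1Q(h)\frac{dh}h\le\frac{25}\rho+\log\frac1\gamma .$$
As $|U(q)|\le Cq$, this gives $|g(z_1)|\ge\gamma^\nu e^{-C/\rho}$.

On the disc $|z|<|z_1|+2$, we have $|f-g|\le e^{C/\rho}$. The two-constants theorem and (9) give $|g(z_1)|\le e^{C/\rho-cT}$. Thus $\gamma^\nu\le e^{C/\rho-cT}$, which proves (i).

**Proof of (ii).** Write $\lambda=1/(\rho T)$, $L_1=\log(e+\lambda)$ and $\Lambda=1+x/\rho$.

*Step 1: smallness near the origin.* On $|z|\le3|z_1|/4$, the logarithm of $\psi$ that vanishes at zero satisfies $|\log\psi(z)|\le C|z|^2$. So $\log f$ and $\log g$ are holomorphic there and bounded by $C|z|^2/\rho$.

Let $h=\log f-\log g$ and $R_1=c\min(1,\sqrt{\rho T})$, with $c$ small. For real $|z|\le R_1$, (9) gives $|e^{h(z)}-1|\le e^{-T/2}$. By continuity from $h(0)=0$, we get $|h(z)|\le2e^{-T/2}$ on this segment.

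The two-constants theorem in $|z|<2R_1$ gives $|h|\le C\rho^{-1}e^{-cT}$ on $|z|\le R_1$. Next apply the three-circles theorem with radii $R_1$, $|z_1|/2$ and $3|z_1|/4$. Its exponent is at least $c/L_1$. By Cauchy's estimate, $H(w)=z_1h'(z_1w)$ then satisfies
$$|H(w)|\le C\rho^{-1}e^{-cT/L_1}\qquad\text{for }|w|\le1/4. \tag{10}$$

*Step 2: continuation towards the zero.* The factorization of $\psi$ gives
$$H(w)=-\nu\sum_t\frac{r_t}{1-wr_t}+\nu\sum_t\frac{q_t}{1-wq_t}+H_0(w), \tag{11}$$
where $H_0(w)=\sum_tr_tU'(wr_t)-\sum_tq_tU'(wq_t)$ is bounded by $C/\rho$ on $\Omega$. This formula continues $H$ to the interior of $\Omega$ minus $[1,\infty)$.

Let $\zeta_0=\sqrt\theta/2$ and write $w=1-\zeta^2$. On the disc $|\zeta-\zeta_0|\le\zeta_0/2$, we have $|\zeta|^2\le9\theta/16$ and $\operatorname{Re}\zeta^2\ge\theta/32$. The image of this disc is therefore a fixed compact subset of the convex domain
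$$O=\{w\in\operatorname{int}\Omega:\ \operatorname{Re}w<1-\theta/64\}.$$
By (11), $|H|\le C/\rho$ on $O$. The two-constants theorem extends (10), with other constants, from $|w|\le\theta/2$ to this image.

On the larger disc $|\zeta-\zeta_0|\le\zeta_0-x/4$, we have $\operatorname{Re}\zeta\ge x/4$ and $|\zeta|^2<\theta$. There, (8) and (11) give $|H(1-\zeta^2)|\le C\Lambda/\gamma$, using $1/\rho\le\Lambda/\gamma$. Apply the three-circles theorem around $\zeta_0$, with radii $\zeta_0/2$, $\zeta_0-x/2$ and $\zeta_0-x/4$. Its exponent is at least $cx$.

The middle disc contains the disc $|\zeta-x|\le x/2$. The latter contains every $\zeta$ with $\operatorname{Re}\zeta>0$ and $|\zeta^2-x^2|\le x^2/2$. With $w_0=1-\gamma$, we conclude that
$$|H(w)|\le\frac{C\Lambda}\gamma e^{-cxT/L_1}\qquad\text{for }|w-w_0|\le\gamma/2. \tag{12}$$

*Step 3: a large derivative.* By (11),
$$\frac{H^{(j)}(w_0)}{j!}=-\nu\sum_t\Big(\frac{r_t}{1-w_0r_t}\Big)^{j+1}+\nu\sum_t\Big(\frac{q_t}{1-w_0q_t}\Big)^{j+1}+\frac{H_0^{(j)}(w_0)}{j!}.$$
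The first sum has non-negative terms, and its term $t=0$ equals $\gamma^{-j-1}$.

Since $q_t\le1-\gamma$, we have $q_t/(1-w_0q_t)\le1/(2\gamma)$. By (8) with $\zeta=x$, the second sum is at most $(2\gamma)^{-j}C\Lambda/\gamma$. The last term is at most $C\rho^{-1}\theta^{-j}$, so it obeys the same bound because $2\gamma\le\theta$.

Choose $j=\lceil\log_2(C_1\Lambda)\rceil$ with $C_1$ large. Then $|H^{(j)}(w_0)|/j!\ge\gamma^{-j-1}/2$. Cauchy's estimate and (12) give
$$\tfrac12\gamma^{-j-1}\le(2/\gamma)^j\,\frac{C\Lambda}\gamma\,e^{-cxT/L_1}.$$
Hence $e^{cxT/L_1}\le C\Lambda^2$.

Set $y=xT$, so that $\Lambda=1+y\lambda$. We obtain
$$y\le CL_1\log(e+y\lambda)\le CL_1\big(L_1+\sqrt y\big).$$
Therefore $y\le CL_1^2$, which is (ii).

**Proof of (iii).** If $\rho T\ge C$, use (i) and $\rho\le1$. Otherwise $\lambda\ge1/C$, and (ii) gives
$$\operatorname{dist}(a,b)^2=\rho\delta^2\le\frac C{T^3}\cdot\frac{\log^4(e+\lambda)}\lambda\le\frac C{T^3}.\qquad\square$$

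### B.3 Sampling error

**Lemma 7.** *For $a,b\in\mathcal K_K$ and $S>0$,*
$$D_S(a,b)\le CS\sqrt{F(a,b)},\qquad
\mathbb E_a\sup_{\|u\|_1\le S}|\Psi^{\rm emp}(u)-\Psi_a(u)|\le CSn^{-1/4}\sqrt{\log n}.$$

*Proof.* Fix $u$ with $\|u\|_1\le S$. By stationarity, $\Psi^{\rm emp}(u)$ has mean $\Psi_a(u)$. Its partial derivatives are at most $S/n$ in each clean pixel and $\sigma S/n$ in each noise coordinate. The bounded differences and Gaussian concentration inequalities (Boucheron et al., 2013) show that its real and imaginary parts are sub-Gaussian with variance factor $v=(M^2+\sigma^2)S^2/n$.

By the variational formula for KL, a statistic that is sub-Gaussian with factor $v$ under $P_b$ has means under $P_a$ and $P_b$ within $\sqrt{2v\operatorname{KL}(P_a\Vert P_b)}$ of each other. Applying this to one image proves the first bound.

For the second, we use Maurey's sampling argument. Let $u'$ be the average of $J$ independent vectors, each equal to $S\operatorname{sign}(u_y)e_y$ with probability $|u_y|/S$ and to zero otherwise. For every vector $z$,
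$$\mathbb E\langle u-u',z\rangle^2\le\frac SJ\sum_y|u_y|z_y^2 .$$
Let $\bar Y^2$ be the average of the $n$ squared observed pixels. Averaging over translations shows that, for fixed data and $u$, some realization of $u'$ satisfies
$$|\Psi^{\rm emp}(u)-\Psi^{\rm emp}(u')|+|\Psi_a(u)-\Psi_a(u')|\le\frac S{\sqrt J}\Big(\sqrt{\bar Y^2}+\sqrt{1+\sigma^2}\Big).$$
All possible $u'$ lie in a fixed subset of the $\ell^1$ ball with at most $(2p+1)^J$ elements. The sub-Gaussian maximal inequality bounds the expected supremum by
$$CS\Big(J^{-1/2}+\sqrt{J\log(2p+1)/n}\Big).$$
Take $J=\lceil\sqrt n\rceil$ and use $p\le n$. $\square$

### B.4 Effect of kernel error on the posterior mean

**Lemma 8.** *Under (A3), $\mathcal E(\eta_b,a)\le C\operatorname{dist}(a,b)^2$ for all $a,b\in\mathcal K_K$.*

*Proof.* Since $\eta_{\tau_tb}=\tau_{-t}\eta_b$ for integer $t$, we may translate $b$ so that $\operatorname{dist}(a,b)=\|a-b\|$.

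Given $y$, the two posteriors $\pi_a,\pi_b$ are $\lambda_1$-strongly log-concave on the same convex set. The transport and logarithmic Sobolev inequalities for such measures (Bobkov & Ledoux, 2000) give
$$\|\eta_a(y)-\eta_b(y)\|^2\le W_2^2(\pi_a,\pi_b)\le\frac2{\lambda_1}\operatorname{KL}(\pi_a\Vert\pi_b)\le\frac1{\lambda_1^2}\,\mathbb E_{\pi_a}\Big\|\nabla\log\frac{d\pi_a}{d\pi_b}\Big\|^2,$$
where $W_2$ is the quadratic Wasserstein distance. Average over $y\sim P_a$, so that $(X,Y)$ has its true joint law. The gradient is then
$$\sigma^{-2}\big[A^\top(Y-AX)-B^\top(Y-BX)\big]=\sigma^{-1}(A-B)^\top N-\sigma^{-2}B^\top(A-B)X .$$
Its mean square is at most $(\sigma^{-2}+\sigma^{-4})\,p\,\|a-b\|^2$. $\square$

### B.5 Proofs of Theorems 1(b) and 2(b)

Let $S=n^{1/16}$ and $T=\log S$. By enlarging the constants, we may assume $T\ge2$. The definition (1) bounds $D_S(a,\tilde a)$ by twice the supremum in Lemma 7. By Markov's inequality, the event $D_S(a,\tilde a)\le1/S$ has probability at least $1-C/S$.

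Put $\rho'=\max(\|a\|^2,\|\tilde a\|^2)$, so that $\operatorname{dist}(a,\tilde a)^2\le2\rho'\le2$. The complement of the event and the case $\rho'<1/S$ together contribute at most $C/S$ to the expected squared distance. In the remaining case, Proposition 1 applies.

**Theorem 1(b).** Proposition 1(iii) gives
$$\mathbb E\operatorname{dist}(a,\tilde a)^2\le C/T^3+C/S\le C/\log^3n .$$
Lemma 8 gives the bound on the excess risk. $\square$

**Theorem 2(b).** Proposition 1(ii) shows that $D_{1/\rho}(a,b)\ge e^{-CL^2/\delta}$. Lemma 7 then gives $F(a,b)\ge c\rho^2e^{-2CL^2/\delta}$. This is the first claim, after enlarging $C$.

For the second claim, Proposition 1(ii) gives
$$\operatorname{dist}(a,\tilde a)\le C\sqrt{\rho'}\,\log^2(e/\rho')/T .$$
If $\rho'>4\rho$, the left side is at least $\sqrt{\rho'}/2$. This forces $T\le CL^2$, which our assumption on $n$ excludes. Hence $\rho'\le4\rho$, and $\sqrt{\rho'}\log^2(e/\rho')\le C\sqrt\rho\,L^2$. It follows that
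$$\mathbb E\operatorname{dist}(a,\tilde a)^2\le C\rho L^4/\log^2n+Cn^{-1/16}.$$
This is at most $\delta^2\rho$ when $\log n$ is at least a large multiple of $L^2/\delta$. Lemma 8 completes the proof. $\square$

**The remarks of Section 4.**

- *Gain of the true operator.* Pinsker's inequality and independence of the pixels give $\mathbb E\|\eta_a(Y)\|^2\le2M^2\sum_xI(X_x;Y)\le2M^2I(X;Y)\le pM^2\|a\|^2/\sigma^2$, where $I$ is mutual information.
- *Paired data.* The average of $Y_{x+t}X_x$ over all pixels is an unbiased estimate of $a_t$. It is a convex combination of sample autocovariances plus a noise term, each with variance at most $C/n$. Summing over $t$ and projecting onto $\mathcal K_K$ gives an error of at most $CK^d/n$.
- *Small supports.* Every kernel in $\mathcal K_K$ has energy at least $(2K+1)^{-d}$. If $\log n\ge CK^d$, Proposition 1(i) applies and gives $\mathbb E\operatorname{dist}(a,\tilde a)^2\le Cn^{-c}$.
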